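\documentclass{article}

\usepackage{times}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Alt}{\mathfrak{A}}
\newcommand{\mv}{\operatorname{mv}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{On the Dimension of Simple Games\\ with Transitive Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\noindent
The dimension of a simple game is the least number of weighted games whose
intersection it is. A game that is invariant under all permutations of its $n$
players has dimension $1$, whereas Olsen, Kurz, and Molinero used codes to obtain
games of dimension at least $\frac1n\binom{n}{\lfloor n/2\rfloor}$. We ask what
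happens in between. Let $D(G)$ be the largest dimension of a simple game invariant
under a permutation group $G$. We show that for transitive groups the possible
limits of $D(G)^{1/n}$, as $n\to\infty$, are $2$ and the terms of an increasing
sequence
\[
1,\quad \sqrt2,\quad \sqrt{5/2},\quad \sqrt[3]{4},\quad \sqrt[4]{8},\quad
\sqrt[3]{5},\quad \sqrt[5]{16},\quad\dots
\]
that converges to $2$. We give a formula for these terms. For the transitive groups
with $D(G)\le(2-\varepsilon)^n$, where $\varepsilon>0$ is fixed and $n$ is large,
we describe $G$ and determine $D(G)$ up to a polynomial factor. For primitive groups
other than the alternating and symmetric groups we prove
$D(G)\ge(1-o(1))\frac1n\binom{n}{\lfloor n/2\rfloor}$.
\end{abstract}

\section{Introduction}

Suppose that the agents in $N=\{1,\dots,n\}$ vote ``yes'' or ``no'' on a proposal.
A monotone rule that turns the votes into a decision is called a \emph{simple game}.
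The most convenient rules are the \emph{weighted games}, which accept a proposal
when the weight of its supporters reaches a quota. Every simple game is an
intersection of weighted games, and the least number needed is its \emph{dimension},
see Subsection~\ref{subsec:games}.

Olsen, Kurz, and Molinero \cite{OKM} contrast homogeneous agents, for whom one
weighted game suffices in the spirit of May's theorem \cite{May}, with heterogeneous
agents, for whom they construct games of dimension $2^{n-o(n)}$. However, the agents
in their examples can be very much alike. The game that they derive from the
extended Hamming code is invariant under an affine group, so that any three agents
play the same role as any other three. The example of Taylor and Zwicker
\cite{TaZw99}, whose dimension they show to be $2^{n/2-1}$, has only two kinds of
agents. Its analogue for $n$ divisible by $4$ even has a symmetry exchanging the two
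kinds.

Thus the growth rates $1$, $\sqrt2$, and $2$ are all compatible with equal treatment
of the agents, and the difference lies in the group of symmetries. For a group $G$
of permutations of $N$, let $D(G)$ denote the largest dimension of a $G$-invariant
simple game. Equal treatment means that $G$ is transitive. This leads to two
questions:
\begin{center}
Which transitive groups force the dimension to be exponentially smaller than $2^n$?

And at which rates can $D(G)$ grow?
\end{center}

\subsection{Related Work}

Put $M_n=\binom{n}{\lfloor n/2\rfloor}$. Without symmetry requirements, the largest
dimension is at most $M_n$ \cite{TaZw99} and at least $M_n/n$ \cite{OKM}. In the
language of linear inequalities, the lower bound goes back to Zuev and Trishin
\cite{ZT}. Olsen \cite{Olsen} improved the upper bound by means of covering codes.
Kurz \cite{Kurz} showed that even complete simple games with two classes of
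equivalent players can have exponential dimension.

Voting rules with a transitive group are called \emph{equitable} by Bartholdi et
al.~\cite{Equitable}, who study how small their winning coalitions can be. The
circuit complexity of invariant Boolean functions has been related to the index of
the group and to its number of orbits on subsets \cite{CK,BBT}. The number of orbits
does not control the dimension, since the group of the Taylor--Zwicker example has
only quadratically many. We are not aware of earlier work on $D(G)$ as a function
of $G$.

On the group-theoretic side, we use known bounds for primitive groups and a counting
argument of Babai and Cameron \cite{BC}. Our Lemma~\ref{lem:seats} is a finite
counterpart of known descriptions of finite covers of infinite symmetric groups, see
Bodirsky and Bodor \cite{BB}.

\subsection{Our Contribution}

We answer both questions for large $n$. Fix $\varepsilon>0$. If $G$ is transitive
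and $D(G)\le(2-\varepsilon)^n$, then the players split into a bounded number of
chambers, each consisting of delegations of bounded size, and $G$ induces all even
permutations of the delegations in each chamber. For these groups we determine
$D(G)$ up to a polynomial factor by an entropy formula.

It follows that the growth rates below $2$ form a discrete set, whose first seven
members are listed in Table~\ref{tab:rates}. The rate $\sqrt2$ of the Taylor--Zwicker
example is the smallest one above $1$. The next is $\sqrt{5/2}$, which is attained by
an electorate of couples. Moreover, if $\ell$ is the least prime divisor of $n$, then
the minimum of $D(G)$ over the transitive groups other than the alternating and
symmetric groups is $2^{(1-1/\ell)n+o(n)}$.

For primitive groups we obtain a sharper alternative. Either $G$ is alternating or
symmetric, or $D(G)\ge(1-o(1))M_n/n$. So the bound of \cite{OKM} remains valid
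asymptotically, including its constant, when any other primitive group of symmetries
is prescribed.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the notation and states the facts that we quote.
Section~\ref{sec:orbits} relates the dimension to the shape of the orbits of $G$ on
coalitions. In Section~\ref{sec:chambers}, we compute the growth rates for groups
built from chambers and delegations. Section~\ref{sec:transitive} shows that
transitive groups have no other rates below $2$ and contains the main theorem.
Primitive groups are treated in Section~\ref{sec:primitive}.

\section{Preliminaries}\label{sec:prelim}

We write $[u,v]=\{u,\dots,v\}$ and $[v]=[1,v]$. Logarithms are binary, and $h$ is the
binary entropy function. We abbreviate $X\cup\{x\}$ by $X+x$ and $X\setminus\{x\}$
by $X-x$.

\subsection{Permutation Groups}

We denote the symmetric and alternating groups by $\Sym_n$ and $\Alt_n$ and refer to
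\cite{DM} for background. A \emph{block} of a transitive group $G\le\Sym_n$ is a
nonempty set whose images under $G$ are pairwise equal or disjoint. The group is
\emph{primitive} if its only blocks are $N$ and the singletons. Throughout the paper,
an \emph{orbit} is an orbit on the subsets of $N$. We quote three results.
\begin{enumerate}
\item[(G1)] Let $G\le\Sym_n$ be primitive with $G\not\ge\Alt_n$. Then
$n=\binom m2$ and $G\le\Sym_m$ acts on pairs, or $n=m^2$ and $G\le\Sym_m\wr\Sym_2$
acts on $[m]^2$, or $|G|\le2^{O(n^{1/3}\log n)}$. In every case $|G|\le 2^{o(n)}$.
See \cite{Cameron} and \cite[Lemma 1.4]{BC}.
\item[(G2)] Under the same assumptions, every $g\ne1$ in $G$ moves at least
$\sqrt n/2$ points \cite[Lemma 5.1]{BC}.
\item[(G3)] Let $S$ be a nonabelian finite simple group and let $R\le S^d$ project
onto every factor. Then there is a partition of $[d]$ such that $R$ is the direct
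product of full diagonal subgroups, one for each part (Scott's lemma \cite{Scott}).
Here a full diagonal subgroup is one that projects isomorphically onto each factor
in its part.
\end{enumerate}

\subsection{Simple Games and their Dimension}\label{subsec:games}

A \emph{coalition} is a subset of the set $N$ of players. A \emph{simple game}
declares each coalition winning or losing, in such a way that $N$ wins, $\emptyset$
loses, and supersets of winning coalitions win. It is \emph{weighted} if there are
weights $w_x\ge0$ and a quota $q>0$ such that $X$ wins if and only if
$w(X)=\sum_{x\in X}w_x\ge q$. A coalition wins in an intersection of games if it wins
in each of them. A game is \emph{$G$-invariant} if its winning coalitions form a
union of orbits. Clearly $G\le G'$ implies $D(G)\ge D(G')$, and
$D(\Alt_n)=D(\Sym_n)=1$ for $n\ge3$.

Let $0<k<n$. For a family $\cC$ of coalitions of size $k$, let $\Gamma[\cC]$ be the
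simple game in which $X$ loses if and only if $|X|<k$ or $X\in\cC$. A
\emph{threshold family} is a nonempty family of the form
\[
\cT=\{Y\subseteq N: |Y|=k,\ w(Y)<q\}.
\]
Consider a representation of $\Gamma[\cC]$ as an intersection of weighted games. The
losing coalitions of size $k$ of each weighted game lie in $\cC$, and together they
cover $\cC$. Hence, for $\cC\neq\emptyset$,
\begin{equation}\label{eq:lower}
\dim\Gamma[\cC]\ \ge\ \frac{|\cC|}{\max\{|\cT|:\cT\subseteq\cC
\text{ is a threshold family}\}}\enspace .
\end{equation}

\section{From Orbits to Simple Games}\label{sec:orbits}

For disjoint coalitions $A,B$ and $0\le j\le|B|$, we call
\[
F(A,B,j)=\{A\cup Y: Y\subseteq B,\ |Y|=j\}
\]
a \emph{face}. It is a \emph{$G$-face} if it is contained in a single orbit of $G$.
Large $G$-faces make the dimension small. The weighted games in the next proof appear
in \cite{Olsen} for $j=1$ and $j=|B|-1$, and covering by random translates is a
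standard technique.

\begin{lemma}\label{lem:cover}
If $F_{\cO}$ is a face contained in $\cO$ for each orbit $\cO$ of $G$, then
$D(G)\le2n\sum_{\cO}|\cO|/|F_{\cO}|$.
\end{lemma}

\begin{proof}
Take the images of $F_{\cO}$ under $\lceil n|\cO|/|F_{\cO}|\rceil$ independent
uniformly random elements of $G$. The expected number of uncovered members of $\cO$
is at most $2^ne^{-n}<1$. So $\cO$ is a union of at most $2n|\cO|/|F_{\cO}|$ faces.

Given a $G$-invariant game, cover each losing orbit in this way. For each face
$F(A,B,j)$ that is used, take the weighted game with quota $j+1$ and weights $0$ on
$A$, $1$ on $B$, and $j+1$ elsewhere. Its losing coalitions are exactly the subsets
of members of the face. The intersection of these games is therefore the given game.
\end{proof}

For the opposite direction we look for faces inside threshold families. Whenever we
consider a threshold family $\cT$, we name the players $1,\dots,n$ so that
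$w_1\le\dots\le w_n$. We call $X=[k]\in\cT$ the \emph{center} of $\cT$ and
$\rho=\max_{Y\in\cT}|Y\setminus X|$ its \emph{radius}. A \emph{swap} replaces one
member of a coalition by a nonmember.

\begin{lemma}\label{lem:threshold}
Let $\cT$ be a threshold family with center $[k]$ and radius $\rho$.
\begin{enumerate}
\item[(a)] Any two members of $\cT$ are connected by a sequence of swaps within $\cT$.
\item[(b)] $\cT$ contains the face $F^0=F([k-\rho],[k-\rho+1,k+\rho],\rho)$.
\item[(c)] If $\rho\ge2$, there are $u\le k-\rho+2$ and $v\ge k+\rho-1$ such that
$\cT$ contains
\[
F^+=F([k-2],[k-1,v],2),\qquad F^-=F([u-1],[u,k+2],k-u+1),
\]
and every $Y\in\cT$ contains at most one player above $v$ and omits at most one
player below $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing a player in $Y\setminus[k]$ by one in $[k]\setminus Y$ does not increase
the weight, which gives (a). A coalition of size $k$ with $\rho$ players outside
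$[k]$ weighs at least as much as $Y_0=[k-\rho]\cup[k+1,k+\rho]$. So $Y_0\in\cT$, and
$Y_0$ is a heaviest member of $F^0$. This gives (b).

For (c), let $v$ be the maximum over $Y\in\cT$ of the second largest element of $Y$.
Let $u$ be the minimum over $Y\in\cT$ of the second smallest element of
$N\setminus Y$. The last assertion holds by definition, and $Y_0$ shows the bounds on
$u$ and $v$. A coalition attaining $v$ weighs at least $w([k-2])+2w_v$, and no member
of $F^+$ weighs more. The complement of a coalition attaining $u$ weighs at most
$2w_u+w([k+3,n])$, and no complement of a member of $F^-$ weighs less. Hence both
faces lie in $\cT$.
\end{proof}

The constant weight codes used in \cite{OKM} contain no two coalitions that differ by
a swap. We apply the same idea with orbits in place of codewords.

\begin{lemma}\label{lem:bigface}
For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for
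large $n$. If $D(G)\le(2-\varepsilon)^n$, then there is a $G$-face $F(A,B,j)$ with
$|B|=2j$ and $j\ge\delta n$.
\end{lemma}

\begin{proof}
Let $k=\lfloor n/2\rfloor$. Call two distinct orbits of $k$-sets adjacent if a swap
leads from one to the other. All members of an orbit reach the same orbits by swaps,
so each orbit has at most $k(n-k)<n^2$ neighbors. Color the orbits properly with
$n^2$ colors. The union $\cC$ of some color class has at least $M_n/n^2$ members, and
$\Gamma[\cC]$ is $G$-invariant. By (\ref{eq:lower}), there is a threshold family
$\cT\subseteq\cC$ with
\begin{equation}\label{eq:bigT}
|\cT|\ge\frac{M_n}{n^2D(G)}\enspace .
\end{equation}
By Lemma~\ref{lem:threshold}(a), it lies in a single orbit.

Choose $\delta\in(0,1/4)$ with $2^{h(2\delta)}<2/(2-\varepsilon)$. If the radius of
$\cT$ were less than $\delta n$, we would have
$|\cT|\le\sum_{i\le2\delta n}\binom ni\le2^{h(2\delta)n}$. This contradicts
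(\ref{eq:bigT}) for large $n$. Now apply Lemma~\ref{lem:threshold}(b).
\end{proof}

We will test faces against invariants. Let $F(A,B,j)$ be a $G$-face with
$2\le j\le|B|-2$, and let $x,y,x',y'\in B$ be distinct. Let $Z$ consist of $A$ and
$j-2$ other players of $B$. Every $G$-invariant real function $Q$ on coalitions is
constant on the face, so
\begin{equation}\label{eq:four}
Q(Z+x+y)+Q(Z+x'+y')-Q(Z+x+y')-Q(Z+x'+y)=0\enspace .
\end{equation}

\begin{lemma}\label{lem:partition}
Consider a $G$-invariant partition of $N$ and a $G$-face $F(A,B,j)$ with
$2\le j\le|B|-2$. Then $B$ meets every part in at most one player, or some part
contains all but at most one player of $B$.
\end{lemma}

\begin{proof}
Otherwise some part contains two players $x,y\in B$ and misses two players
$x',y'\in B$. Let $Q(X)$ be the number of pairs of players of $X$ that lie in a
common part. The left-hand side of (\ref{eq:four}) equals $2$ if $x'$ and $y'$ lie in
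a common part, and $1$ if they do not. This is a contradiction.
\end{proof}

\section{Chambers and Delegations}\label{sec:chambers}

In this section $N=[t]\times[m]\times[r]$, where $r$ and $t$ are fixed and $m$ is
large. Implied constants depend only on $r$ and $t$. The player $(c,i,s)$ occupies
\emph{seat} $s$ in \emph{delegation} $(c,i)$ of \emph{chamber} $c$. A permutation $g$
that maps delegations to delegations has \emph{local maps} $g_{c,i}\in\Sym_r$, where
$g_{c,i}(s)$ is the seat of $g(c,i,s)$. We call $g$ \emph{standard} if all its local
maps are the identity.

We call $L\le\Sym_r$ \emph{admissible} if its normalizer $K$ in $\Sym_r$ is
transitive. For admissible $L$, let $V=V(L,t,m)$ be the group of all permutations $g$
that map chambers to chambers and delegations to delegations, and for which
$g_{c,1},\dots,g_{c,m}$ lie in a common coset of $L$ in $K$, for each $c$. This group
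is transitive and contains $(L\wr\Sym_m)^t$. A subgroup $G\le V$ is \emph{full} if
the following conditions hold for each chamber $c$:
\begin{enumerate}
\item[(F1)] $G$ contains the standard permutations that permute the delegations of
$c$ evenly and fix all other delegations.
\item[(F2)] For all $l_1,\dots,l_{m-1}\in L$, some $g\in G$ fixes every delegation
setwise and satisfies $g_{c,i}=l_i$ for all $i<m$.
\end{enumerate}
In particular, $V$ itself is full.

A \emph{pattern} is an orbit of $L$ on the subsets of $[r]$. A pair $(a,b)$ of
patterns is a \emph{step} if there are $U\in a$ and $s\notin U$ with $U+s\in b$. For
a probability vector $p$ indexed by the patterns, put
\[
E(p)=\sum_ap_a\log\frac{|a|}{p_a},\qquad
f_{ab}(p)=(p_a+p_b)\,h\!\left(\frac{p_a}{p_a+p_b}\right),
\]
extended by continuity. Let $f(p)$ be the maximum of $f_{ab}(p)$ over all steps. We
define the \emph{rate} $\beta(L,t)$ by
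\begin{equation}\label{eq:beta}
\log\beta(L,t)=\frac1r\,\max_p\left(E(p)-\frac{f(p)}{t}\right).
\end{equation}

\subsection{Two Dimension Lemmas}

We now show that full groups have growth rate $\beta=\beta(L,t)$. The \emph{profile}
of a coalition $X$ is the vector $P(X)=(m_{c,a})_{c,a}$, where $m_{c,a}$ counts the
delegations of chamber $c$ in which the set of seats belonging to $X$ has pattern
$a$. There are $n^{O(1)}$ profiles. Let $\nu(X)$ be the number of coalitions with
profile $P(X)$. They all lie in one orbit of $V$. Further, let
\[
\mu(X)=\max\left\{\binom{m_{c,a}+m_{c,b}}{m_{c,a}}:
c\in[t],\ (a,b)\text{ is a step}\right\}.
\]
The group $K$ permutes the patterns and maps steps to steps. Hence each element of
$V$ permutes the coordinates of the profile, and both $\mu$ and the Euclidean norm of
$P$ are $V$-invariant.

Writing $p^c=(m_{c,a}/m)_a$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
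\log\frac{\nu(X)}{\mu(X)}=m\Big(\sum_cE(p^c)-\max_cf(p^c)\Big)+O(\log n)\enspace .
\end{equation}
If $c$ maximizes $E(p^c)$, the expression in parentheses is at most
$tE(p^c)-f(p^c)\le rt\log\beta$. Therefore
\begin{equation}\label{eq:ratio}
\nu(X)/\mu(X)\le n^{O(1)}\beta^n\quad\text{for every }X\enspace .
\end{equation}

\begin{lemma}\label{lem:upper}
If $G\le V(L,t,m)$ is full, then $D(G)\le n^{O(1)}\beta^n$.
\end{lemma}

\begin{proof}
We claim that the $G$-orbit of any $X$ contains a face with at least $\mu(X)/m$
members. Let $c$ and $(a,b)$ attain $\mu(X)$, and choose $U\in a$ and $s\notin U$
with $U+s\in b$. Consider the delegations $(c,i)$ with $i<m$ in which $X$ has pattern
$a$ or $b$. By (F2), we may assume that $X$ occupies the seats $U$ or $U+s$ in each
of them. Let $B$ be the set of players in seat $s$ of these delegations.

If $|B|\ge3$, then (F1) shows that $F(X\setminus B,B,|X\cap B|)$ is a $G$-face.
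Leaving out delegation $(c,m)$ decreases the binomial coefficient by a factor of at
most $m$, so the face is large enough. If $|B|\le2$, then $\mu(X)\le3\le m$ and the
face $\{X\}$ suffices.

Lemma~\ref{lem:cover} now gives $D(G)\le2nm\sum_X1/\mu(X)$. We group the terms by
profile and apply (\ref{eq:ratio}).
\end{proof}

A general threshold family can be exponentially larger than every face it contains.
The point of the next proof is that, inside an orbit of $V$, threshold families gain
only a polynomial factor over the faces used above.

\begin{lemma}\label{lem:lower}
If $G\le V(L,t,m)$, then $D(G)\ge n^{-O(1)}\beta^n$.
\end{lemma}

\begin{proof}
Approximate a maximizer in (\ref{eq:beta}) to within $O(1/m)$ by a probability vector
$p$ whose entries are positive multiples of $1/m$. This changes $E$ and $f$ by
$O((\log m)/m)$. Let $X_0$ be a coalition with $p^c=p$ for all $c$, and let $\cO$ be
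its $V$-orbit. Then $k=|X_0|$ satisfies $0<k<n$, and (\ref{eq:stirling}) gives
$|\cO|/\mu(X_0)\ge n^{-O(1)}\beta^n$. The game $\Gamma[\cO]$ is $G$-invariant. By
(\ref{eq:lower}), it suffices to prove
\begin{equation}\label{eq:goal}
|\cT|\le n^{O(1)}\mu(X_0)
\end{equation}
for each threshold family $\cT\subseteq\cO$.

Let $X$ be the center of $\cT$ and $\rho$ its radius, and put $\kappa=t4^r$. If
$\rho\le\kappa+1$, then $|\cT|\le n^{O(1)}$. So assume $\rho\ge\kappa+2$. Give a
player $x$ of chamber $c$ the \emph{label} $(c,a,b)$, where $a$ and $b$ are the
patterns of $X-x$ and $X+x$ in the delegation of $x$. There are at most $\kappa$
labels. The vector $e_x=P(X+x)-P(X-x)$ has entry $1$ at $(c,b)$, entry $-1$ at
$(c,a)$, and zeros elsewhere. Thus $e_x=e_y$ if and only if $x$ and $y$ have the same
label.

Let $F(A,B,j)$ be any of the faces $F^0,F^+,F^-$ from Lemma~\ref{lem:threshold}. It
is a $V$-face containing $X$, with $2\le j\le|B|-2$ and $|B|-1\ge\rho>r$. By
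Lemma~\ref{lem:partition}, the players of $B$ lie in distinct delegations. Hence
\[
P(A\cup Y)=P(A)+\sum_{x\in Y}e_x\quad\text{for all }Y\subseteq B\enspace .
\]
For $Q=\|P\|^2$, equation (\ref{eq:four}) becomes
$\langle e_x-e_{x'},e_y-e_{y'}\rangle=0$. This fails if $x,y$ share one label and
$x',y'$ share another. So at most one label occurs more than once in $B$.

The interval $[k+1,k+\rho-1]$ has more than $\kappa$ players, so some label is
repeated in it. This interval lies in the sets $B$ of both $F^0$ and $F^+$. The same
holds for $[k-\rho+2,k]$ with $F^0$ and $F^-$. All three faces therefore have the
same repeated label $(c,a,b)$.

Put $B^+=[k+1,v]$ and $B^-=[u,k]$, and write $P(X)=(m_{c,a})$. All but at most
$\kappa$ players of $B^+$ have the label $(c,a,b)$. These players are outside $X$, so
they lie in distinct delegations of chamber $c$ in which $X$ has pattern $a$. The
same argument applies to $B^-\subseteq X$ and the pattern $b$. We obtain
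\begin{equation}\label{eq:Bpm}
|B^+|\le m_{c,a}+\kappa,\qquad|B^-|\le m_{c,b}+\kappa\enspace .
\end{equation}
By Lemma~\ref{lem:threshold}(c), there are at most $(n+1)^2$ possibilities for
$Y\setminus[u,v]$ with $Y\in\cT$. Each of them determines $|Y\cap[u,v]|$, which
differs from $|B^-|$ by at most $1$. Together with (\ref{eq:Bpm}), this gives
\[
|\cT|\le(n+1)^2\,n\binom{|B^+|+|B^-|}{|B^-|}
\le n^{O(1)}\binom{m_{c,a}+m_{c,b}}{m_{c,a}}\le n^{O(1)}\mu(X)\enspace .
\]
Since $\mu(X)=\mu(X_0)$, we have proved (\ref{eq:goal}).
\end{proof}

\subsection{The Smallest Rates}

Let $\Sigma$ be the set of all rates $\beta(L,t)$, where $r,t\ge1$ and $L\le\Sym_r$
is admissible.

\begin{table}[ht]
\centering
\caption{The seven smallest rates and transitive groups attaining them.}
\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Rate & Value & $r$ & $L$ & $t$ & $V(L,t,m)$\\
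\hline
$1$ & 1.000 & 1 & $1$ & 1 & $\Sym_m$\\
$\sqrt2$ & 1.414 & 1 & $1$ & 2 & $\Sym_m\wr\Sym_2$\\
$\sqrt{5/2}$ & 1.581 & 2 & $\Sym_2$ & 1 & $\Sym_2\wr\Sym_m$\\
$\sqrt[3]{4}$ & 1.587 & 1 & $1$ & 3 & $\Sym_m\wr\Sym_3$\\
$\sqrt[4]{8}$ & 1.682 & 1 & $1$ & 4 & $\Sym_m\wr\Sym_4$\\
 & & 2 & $1$ & 1 & $\Sym_m\times\Sym_2$\\
$\sqrt[3]{5}$ & 1.710 & 3 & $\Sym_3$ & 1 & $\Sym_3\wr\Sym_m$\\
$\sqrt[5]{16}$ & 1.741 & 1 & $1$ & 5 & $\Sym_m\wr\Sym_5$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:values}
We have $2^{1-1/(rt)}\le\beta(L,t)<2$. The members of $\Sigma$ form an increasing
sequence converging to $2$, whose first seven terms are given in
Table~\ref{tab:rates}. Rates below $\sqrt{5/2}$ occur only for $r=1$ and $t\le2$.
\end{lemma}

\begin{proof}
We have $E(p)\le r$, with equality only for $p^*=(|a|/2^r)_a$. Since $f\ge0$ and
$0<f(p^*)\le1$, it follows that
\begin{equation}\label{eq:uniform}
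1-\frac1{rt}\le1-\frac{f(p^*)}{rt}\le\log\beta(L,t)<1\enspace .
\end{equation}
So only finitely many rates lie below any number smaller than $2$. For $r=1$ we have
$E=f$ and $\beta=2^{1-1/t}$. Hence $\Sigma$ is an infinite sequence converging to $2$.

It remains to find the rates below $2^{4/5}$ with $r\ge2$. By (\ref{eq:uniform}),
they have $rt\le4$. If $rt=4$, then $p^*_a+p^*_b\le3/4$ for each step, so that
$\log\beta\ge13/16>4/5$. If $r=3$, $t=1$, and $L=1$, then $f(p^*)=1/4$ and
$\log\beta\ge11/12$. Subgroups of order $2$ in $\Sym_3$ are not admissible. This
leaves three cases, all with $t=1$.
\begin{itemize}
\item $r=2$, $L=\Sym_2$. We index the patterns by the number of occupied seats and
put $x=(p_0+p_2)/2$. Then
\[
E-f=\min\{h(p_0),h(p_2)\}+p_1\le h(x)+1-2x\le\log\tfrac52\enspace ,
\]
with equality for $p=(\frac15,\frac35,\frac15)$. So $\beta=\sqrt{5/2}$.
\item $r=2$, $L=1$. The four steps form a cycle on the four patterns. The function
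$E-f_{ab}$ is the entropy of $p$ after merging $a$ and $b$, so it is concave. Its
average over the four steps is concave and invariant under rotation of the cycle,
hence maximal at $p^*$. This average is an upper bound for $E-f$, and both equal
$3/2$ at $p^*$. So $\beta=2^{3/4}$.
\item $r=3$, $L\ge\Alt_3$. The patterns are again given by the number of occupied
seats. With $x=p_1+p_2$, we have
\[
E-f\le E-f_{12}=p_0\log\frac1{p_0}+x\log\frac3x+p_3\log\frac1{p_3}\le\log5\enspace .
\]
Equality holds for $p=(\frac15,\frac3{10},\frac3{10},\frac15)$, where
$f_{12}=\frac35$ and $f_{01}=f_{23}\le\frac12$. So $\beta=\sqrt[3]5$.\qedhere
\end{itemize}
\end{proof}

\begin{example}\label{ex:couples}
Let the players form $m$ couples, where $m$ is divisible by $5$. They decide by
majority. In case of a tie the proposal is accepted, unless exactly $m/5$ couples
cast two ``yes'' votes. This is the game $\Gamma[\cO]$ from the proof of
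Lemma~\ref{lem:lower} for $L=\Sym_2$ and $t=1$. Its dimension is therefore $(5/2)^m$
up to a polynomial factor. By Lemma~\ref{lem:upper}, no rule invariant under
$\Sym_2\wr\Sym_m$ exceeds this by more than a polynomial factor.
\end{example}

\section{Simple Games with a Transitive Group}\label{sec:transitive}

We now show that a single large face forces a transitive group to be one of the full
groups of Section~\ref{sec:chambers}. We first find the chambers and delegations, and
then number the seats.

\begin{lemma}\label{lem:blocks}
Fix $\delta>0$ and let $n$ be large. Let $G\le\Sym_n$ be transitive, with a $G$-face
$F(A,B,j)$ such that $|B|=2j$ and $j\ge\delta n$. Then $N$ splits into $t$ chambers,
each consisting of $m\ge\delta n$ delegations of size $r$, such that both partitions
are $G$-invariant and the group induced by $G$ on the delegations contains
$\Alt_m^t$.
\end{lemma}

\begin{proof}
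Let $\Omega$ be a minimal block with $|B\setminus\Omega|\le1$. It exists because $N$
is a block. Let $\Delta$ be a maximal block properly contained in $\Omega$, and call
its images \emph{cells}. The stabilizer $G_\Omega$ induces a primitive group $H$ on
the $m$ cells in $\Omega$.

A cell containing all but at most one player of $B$ would meet $\Omega$, and so be
properly contained in it. This is impossible by minimality. By
Lemma~\ref{lem:partition}, the players of $B$ lie in distinct cells. Hence
$m\ge2j-1\ge\delta n$, and the number $d$ of images of $\Omega$ is at most
$1/\delta$.

To a coalition $X$ assign the vector of the numbers $|X\cap\Delta'|$, where $\Delta'$
runs over the cells in $\Omega$. Since $G_\Omega$ has index $d$, this vector takes at
most $d|H|$ values on an orbit. On $F(A,B,j)$ it determines $X\cap B\cap\Omega$, and
hence $X$. Therefore
\[
|H|\ge\frac1d\binom{2j}{j}\ge\delta\,2^{\delta n}\ge\delta\,2^{\delta m}\enspace ,
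\]
and (G1) implies $H\ge\Alt_m$.

Let $\bar G$ be the group induced on all cells, and let $R_0$ be the kernel of its
action on the $d$ images of $\Omega$. On the cells of each image, $R_0$ induces a
normal subgroup of index at most $d!$ in a copy of $H$. For large $n$, this subgroup
contains $\Alt_m$. So the commutator subgroup $R$ of $R_0$ is a subgroup of
$\Alt_m^d$ that projects onto every factor, and it is normal in $\bar G$.

We apply (G3) and recall that for $m>6$ all automorphisms of $\Alt_m$ are induced by
$\Sym_m$. It follows that $R\cong\Alt_m^t$ for some $t$ and that the images of
$\Omega$ fall into $t$ classes. The cells of each image can be numbered $1,\dots,m$
so that the $c$-th factor acts naturally on each image in class $c$ and trivially on
all others. Let a chamber be the union of a class. Let a delegation be the union of
the cells in a chamber that carry a given number.

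Two images of $\Omega$ lie in the same chamber if and only if $R$ acts on their cells
with the same kernel. Two cells lie in the same delegation if and only if they have
the same stabilizer in $R$. Since $R$ is normal, both partitions are $G$-invariant.
By transitivity all delegations have the same size, and $R$ induces $\Alt_m^t$ on
them.
\end{proof}

\begin{lemma}\label{lem:seats}
Let $G$ be a transitive group satisfying the conclusion of Lemma~\ref{lem:blocks},
with $m$ large in terms of $r$. Then the delegations and seats can be numbered so
that $G$ is a full subgroup of $V(L,t,m)$ for some admissible $L\le\Sym_r$.
\end{lemma}

\begin{proof}
Call an element of $G$ a \emph{pure $\ell$-cycle} if it has order $\ell$, permutes
$\ell$ delegations of one chamber cyclically, and fixes all players outside them.

\emph{Step 1: pure $3$-cycles exist.} Let $\ell$ be the least odd prime larger than
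$r$. Any $\ell$-cycle on the delegations of a chamber is induced by some $g\in G$
that fixes all other delegations. If $e\equiv1\pmod\ell$ and $r!$ divides $e$, then
$g^e$ is a pure $\ell$-cycle inducing the same cycle.

Take two pure $\ell$-cycles with exactly one moved delegation in common. Number the
seats of this delegation, transport the numbers along both cycles, and number the
remaining delegations arbitrarily. Both elements become standard, and so does their
commutator. The commutator induces a $3$-cycle on the delegations, so it is a pure
$3$-cycle. By conjugation, every $3$-cycle on the delegations of a chamber is induced
by a pure $3$-cycle. We now discard this numbering.

\emph{Step 2: condition (F1).} Let $\Delta_1,\dots,\Delta_m$ be the delegations of
the first chamber, and let $\sigma_3$ be a pure $3$-cycle inducing $(1\,2\,3)$. For
$i>3$, conjugate $\sigma_3$ by a pure $3$-cycle that maps $\Delta_3$ to $\Delta_i$
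and does not move $\Delta_1$ or $\Delta_2$. The result is a pure $3$-cycle $\sigma_i$
that induces $(1\,2\,i)$ and agrees with $\sigma_3$ on $\Delta_1$.

Number the seats of $\Delta_1$. Transport the numbers to $\Delta_2$ by $\sigma_3$,
and from there to $\Delta_i$ by $\sigma_i$. Since $\sigma_i^3=1$, every $\sigma_i$ is
standard. The cycles $(1\,2\,i)$ generate $\Alt_m$, so (F1) holds for the first
chamber. For each other chamber $c$, choose $\gamma_c\in G$ mapping the first chamber
to $c$, and use it to transport the numbering of delegations and seats. Conjugation
by $\gamma_c$ gives (F1) for $c$.

\emph{Step 3: the group $L$.} For distinct delegations $\Delta,\Delta'$ of one
chamber, consider the set of local maps at $\Delta$ of the pure $3$-cycles that map
$\Delta$ to $\Delta'$. Conjugating by the elements from (F1) and by the $\gamma_c$,
we see that this set $\Lambda\subseteq\Sym_r$ is the same for all such pairs. It
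contains the identity. Let $L$ be the group generated by $\Lambda$.

Conjugation by any $g\in G$ maps pure $3$-cycles to pure $3$-cycles. Hence
\[
g_{c,i'}\,l\,g_{c,i}^{-1}\in\Lambda\qquad\text{for all }l\in\Lambda
\text{ and }i\ne i'\enspace .
\]
Taking $l=1$ gives $g_{c,i'}g_{c,i}^{-1}\in L$. It follows that
$g_{c,i}\,l\,g_{c,i}^{-1}\in L$ for all $l\in\Lambda$. So the local maps of $g$
normalize $L$, and those in one chamber lie in one coset of $L$. Since $G$ is
transitive, so is the normalizer of $L$. Thus $L$ is admissible and $G\le V(L,t,m)$.

\emph{Step 4: condition (F2).} Fix a chamber, an index $i<m$, and $l\in\Lambda$.
After conjugating by an element from (F1), we have a pure $3$-cycle on delegations
$i,i',i''<m$ whose local map at $i$ is $l$. Multiply it on the left by the inverse of
the corresponding standard $3$-cycle. We obtain $z\in G$ that fixes all delegations,
has local map $l$ at $i$, and is trivial outside $i,i',i''$.

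Let $z'$ be the conjugate of $z$ by a standard $3$-cycle that maps $i$ to $m$ and
fixes $i'$ and $i''$. Then $z(z')^{-1}$ has local map $l$ at $i$, local map $l^{-1}$
at $m$, and is trivial elsewhere. Products of such elements give (F2).
\end{proof}

We can now state our main theorem.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are constants $C$ and $n_0$ with the following
property. Let $G\le\Sym_n$ be transitive, with $n\ge n_0$ and
$D(G)\le(2-\varepsilon)^n$. Then $n=tmr$ with $rt\le C$, and after renaming the
players $G$ is a full subgroup of $V(L,t,m)$ for an admissible $L\le\Sym_r$. Moreover,
\begin{equation}\label{eq:main}
n^{-C}\beta(L,t)^n\ \le\ D(G)\ \le\ n^{C}\beta(L,t)^n\enspace .
\end{equation}
The limits of $D(G)^{1/n}$ along sequences of transitive groups of degree
$n\to\infty$ are exactly the members of
\[
\Sigma\cup\{2\}=\Big\{1,\ \sqrt2,\ \sqrt{5/2},\ \sqrt[3]4,\ \sqrt[4]8,\ \sqrt[3]5,\
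\sqrt[5]{16},\ \dots\Big\}\cup\{2\}\enspace ,
\]
and $2$ is the only accumulation point of this set.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:bigface}, \ref{lem:blocks}, and \ref{lem:seats} show that $G$ is a
full subgroup of some $V(L,t,m)$ with $rt=n/m\le1/\delta$. This leaves finitely many
possibilities for $r$, $t$, and $L$. Lemmas~\ref{lem:upper} and \ref{lem:lower}
therefore give (\ref{eq:main}) with a constant depending only on $\varepsilon$.

Since $D(G)\le2^n$, no limit exceeds $2$. A limit below $2$ lies in $\Sigma$ by
(\ref{eq:main}) and the finiteness just noted. Conversely, the transitive groups
$V(L,t,m)$ with $m\to\infty$ have the limit $\beta(L,t)$. Lemma~\ref{lem:values}
gives the description of $\Sigma$, and a diagonal sequence of these groups has the
limit $2$.
\end{proof}

\begin{corollary}\label{cor:min}
Let $n$ be large, let $\ell$ be its least prime divisor, and consider the transitive
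groups $G\le\Sym_n$ with $G\not\ge\Alt_n$.
\begin{enumerate}
\item[(a)] The minimum of $D(G)$ over these groups is $2^{(1-1/\ell)n+o(n)}$.
\item[(b)] If $D(G)\le1.58^n$, then $n$ is even and, after renaming the players,
$\Alt_{n/2}^2\le G\le\Sym_{n/2}\wr\Sym_2$. In this case $D(G)$ equals $2^{n/2}$ up to
a polynomial factor.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\varepsilon$. If $D(G)\le(2-\varepsilon)^n$, then Theorem~\ref{thm:main}
applies, and $rt>1$ by (F1). As $rt$ divides $n$, Lemma~\ref{lem:values} gives
$\beta(L,t)\ge2^{1-1/\ell}$. Since $\varepsilon$ is arbitrary, the lower bound in (a)
follows.

If $n$ is prime, the upper bound holds for the cyclic group because $D(G)\le2^n$.
Otherwise take $G=\Sym_m\wr\Sym_\ell$ with $m=n/\ell$. It contains the symmetric
group on $m$ of the players. This subgroup has $(m+1)2^{n-m}$ orbits, each of which
is a face, so Lemma~\ref{lem:cover} gives the upper bound.

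Part (b) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:values}, since
$1.58<\sqrt{5/2}$.
\end{proof}

Transitivity is essential for Theorem~\ref{thm:main}. The symmetric group on $m$ of
the $n$ players has orbits of size at most $2^m$. By (\ref{eq:bigT}) and
Lemma~\ref{lem:cover}, its largest dimension is $2^{n-m}$ up to a polynomial factor.
So intransitive groups attain every rate in the real interval from $1$ to $2$.

\section{Simple Games with a Primitive Group}\label{sec:primitive}

For primitive groups not containing $\Alt_n$, Theorem~\ref{thm:main} gives
$D(G)=2^{n-o(n)}$. We now sharpen this estimate. In this section
$k=\lfloor n/2\rfloor$, and all error terms are uniform in $G$. Call a coalition $X$
\emph{rigid} if $|X\triangle gX|>8$ for all $g\ne1$ in $G$. The next lemma adapts the
argument of \cite[Sections 5 and 8]{BC}.

\begin{lemma}\label{lem:rigid}
If $G\le\Sym_n$ is primitive and $G\not\ge\Alt_n$, then all but $o(M_n)$ coalitions
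are rigid.
\end{lemma}

\begin{proof}
Let $\mv(g)$ be the number of players moved by $g$. The map $X\mapsto X\triangle gX$
is linear over $\mathbb F_2$. Its kernel has at most $2^{n-\mv(g)/2}$ elements, since
$g$ has at most $n-\mv(g)/2$ cycles. So the number of coalitions that are not rigid
is at most
\[
(n+1)^8\,2^n\sum_{g\ne1}2^{-\mv(g)/2}\enspace .
\]
It suffices to show that the sum is $2^{-\Omega(\sqrt n)}$. In the last case of (G1),
this follows from (G2). In the other two cases $m=\Theta(\sqrt n)$.

At most $m^a$ elements of $\Sym_m$ move exactly $a$ points, and each of them moves at
least $a(m-2)/2$ pairs. At most $(2m)^a$ elements of $\Sym_m\times\Sym_m$ move $a$
points in total, and each of them moves at least $am/2$ members of $[m]^2$. In either
case these elements contribute at most
$\sum_{a\ge2}\big(2m\,2^{-(m-2)/4}\big)^a=2^{-\Omega(m)}$. Each of the remaining
$(m!)^2$ elements of $\Sym_m\wr\Sym_2$ fixes at most $m$ members of $[m]^2$, so
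together they contribute $2^{-\Omega(m^2)}$.
\end{proof}

In place of an invariant code we use a sparse random union of orbits. It has more
members than a code, and this compensates for the threshold families that it
contains.

\begin{theorem}\label{thm:primitive}
If $G\le\Sym_n$ is primitive and $G\not\ge\Alt_n$, then
\[
D(G)\ge(1-o(1))\,\frac1n\binom{n}{\lfloor n/2\rfloor}\enspace .
\]
\end{theorem}

\begin{proof}
Put $\theta=n^{-9/10}$ and $\eta=n^{-1/40}$. Select each orbit of $k$-sets
independently with probability $\theta$, and let $\cR$ be the union of the selected
orbits. For a $k$-set $X$, let $J_X$ be the bipartite graph in which $x\in X$ and
$y\notin X$ are adjacent if $X-x+y\in\cR$. Call $X\in\cR$ \emph{good} if
\begin{enumerate}
\item[(i)] no face $F(A,B,2)$ with $|B|=4$ that contains $X$ is contained in $\cR$;
\item[(ii)] $J_X$ contains no $K_{2,3}$, in either orientation;
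\item[(iii)] all degrees in $J_X$ are at most $(1+\eta)\theta n/2$.
\end{enumerate}
The family $\cC$ of good coalitions is $G$-invariant.

Let $X$ be rigid. Distinct $k$-sets $Y,Y'$ within two swaps of $X$ lie in distinct
orbits, because $Y'=gY$ would give
$|X\triangle gX|\le|X\triangle Y'|+|Y\triangle X|\le8$. These sets therefore belong
to $\cR$ independently. Given $X\in\cR$, condition (i) fails with probability at most
$n^4\theta^5=o(1)$, and (ii) fails with probability at most $2n^5\theta^6=o(1)$. By
the Chernoff bound, (iii) fails with probability at most
$n\exp(-\Omega(\eta^2\theta n))=o(1)$. By Lemma~\ref{lem:rigid}, the expected size of
$\cC$ is $(1-o(1))\theta M_n$. Fix an outcome for which $\cC$ is at least this large.

Let $\cT\subseteq\cC$ be a threshold family. Its center $X=[k]$ is good. If its
radius were at least $2$, then $\cT$ would contain
$F([k-2],[k-1,k+2],2)\subseteq F^0$, contrary to (i). So the other members of $\cT$
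have the form $X-x+y$ and correspond to edges of $J_X$. If $X-x+y\in\cT$, then
$X-x'+y'\in\cT$ whenever $x\le x'\le k<y'\le y$. By (ii), this forces $x=k$, or
$y=k+1$, or $(x,y)=(k-1,k+2)$. By (iii),
\[
|\cT|\le2+(1+\eta)\theta n=(1+o(1))\theta n\enspace .
\]
Now (\ref{eq:lower}) gives $\dim\Gamma[\cC]\ge(1-o(1))M_n/n$.
\end{proof}

Every $2$-transitive group is primitive, and so is every transitive group of prime
degree. For a prime number of players, a transitive group thus either forces
dimension $1$ or allows dimension at least $(1-o(1))M_n/n$.

\section{Conclusion}

We have determined all exponential growth rates of the worst-case dimension under a
transitive group of symmetries. Anonymous rules, the example of Taylor and Zwicker,
and the games from Hamming codes have the first rate, the second rate, and the
limiting rate of a single sequence. Passing to the dual game preserves the symmetries
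and exchanges intersections with unions, so the same results hold for the
codimension.

The polynomial factor in (\ref{eq:main}) remains open, already for the game in
Example~\ref{ex:couples}. For imprimitive groups with growth rate $2$, we have only
shown $D(G)=2^{n-o(n)}$, and it would be interesting to know which of them come
within a polynomial factor of $2^n$. Finally, the seven rates in
Table~\ref{tab:rates} are roots of rational numbers. We do not know whether all
members of $\Sigma$ are algebraic.

\begin{thebibliography}{99}

\bibitem{BBT}
L.~Babai, R.~Beals, and P.~Tak\'acsi-Nagy.
Symmetry and complexity.
In \emph{Proceedings of the 24th ACM Symposium on Theory of Computing},
pages 438--449, 1992.

\bibitem{BC}
L.~Babai and P.J. Cameron.
Most primitive groups are full automorphism groups of edge-transitive hypergraphs.
\emph{Journal of Algebra}, 421:512--523, 2015. arXiv:1404.6739.

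\bibitem{Equitable}
L.~Bartholdi, W.~Hann-Caruthers, M.~Josyula, O.~Tamuz, and L.~Yariv.
Equitable voting rules.
\emph{Econometrica}, 89(2):563--589, 2021. arXiv:1811.01227.

\bibitem{BB}
M.~Bodirsky and B.~Bodor.
Permutation groups with small orbit growth.
\emph{Journal of Group Theory}, 24(4):643--709, 2021.

\bibitem{Cameron}
P.J. Cameron.
Finite permutation groups and finite simple groups.
\emph{Bulletin of the London Mathematical Society}, 13:1--22, 1981.

\bibitem{CK}
P.~Clote and E.~Kranakis.
Boolean functions, invariance groups, and parallel complexity.
\emph{SIAM Journal on Computing}, 20(3):553--590, 1991.

\bibitem{DM}
J.D. Dixon and B.~Mortimer.
\emph{Permutation Groups}. Springer, 1996.

\bibitem{Kurz}
S.~Kurz.
A note on the growth of the dimension in complete simple games.
arXiv:2006.05193, 2020.

\bibitem{May}
K.O. May.
A set of independent necessary and sufficient conditions for simple majority decision.
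\emph{Econometrica}, 20(4):680--684, 1952.

\bibitem{Olsen}
M.~Olsen.
On covering codes and upper bounds for the dimension of simple games.
arXiv:1609.04960, 2016.

\bibitem{OKM}
M.~Olsen, S.~Kurz, and X.~Molinero.
On the construction of high dimensional simple games.
In \emph{Proceedings of the 22nd European Conference on Artificial Intelligence},
2016. arXiv:1602.01581.

\bibitem{Scott}
L.L. Scott.
Representations in characteristic $p$.
In \emph{The Santa Cruz Conference on Finite Groups}, Proceedings of Symposia in Pure
Mathematics 37, pages 319--331. American Mathematical Society, 1980.

\bibitem{TaZw99}
A.D. Taylor and W.S. Zwicker.
\emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}.
Princeton University Press, 1999.

\bibitem{ZT}
Yu.A. Zuev and V.N. Trishin.
Lower bound for the number of inequalities representing a monotone Boolean function
of $n$ variables.
\emph{USSR Computational Mathematics and Mathematical Physics}, 23(3):155--156, 1983.

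\end{thebibliography}

\end{document}
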